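\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\Y}{\mathcal Y}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\CC}{\mathcal C(\bar u)}
\newcommand{\Uad}{\mathcal U_{\mathrm{ad}}}
\newcommand{\bw}{\mathbf w}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\title{Second-order optimality conditions for a bilinear controlled wave equation on an infinite horizon: the critical dimension is four}
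\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an infinite-horizon tracking problem for the damped wave equation on a smooth bounded domain of $\R^n$, with finite-energy data, a quadratic control cost and a space-time potential as control. For $n\le4$ and bounded control constraints, which need not decay in time, we prove a no-gap second-order theorem: at a stationary control, the Hessian is positive on the nonzero critical directions in $L^2$ if and only if the cost grows quadratically among all admissible controls whose states are $L^2$-close to the reference state. For $n\le2$ the constraints may be unbounded or absent. For $n\ge5$ the theorem remains true if the state and the adjoint state satisfy a scale-invariant integrability condition. Without that condition it fails. For every $n\ge5$ we construct a stationary control whose Hessian is coercive on the critical cone and which is not a local minimizer, even in $L^\infty$. In particular, the sufficient condition stated by El Mezegueldy and Dardour in all dimensions is valid exactly for $n\le4$.

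\vspace{1em}
\noindent\textbf{Keywords:} Bilinear control, wave equation, infinite horizon, second-order conditions, strong local minima, Strichartz estimates.

\vspace{0.5em}
\noindent\textbf{2020 Mathematics Subject Classification:} 49K20, 49J20, 35L05, 35Q93
\end{abstract}

\section{Introduction}

A vibrating structure can be controlled by varying the stiffness of its elastic support. The control then multiplies the displacement, and the resulting optimization problem is not convex. Second-order conditions are the usual way to decide whether a solution of the optimality system is a minimizer. This paper determines the space dimensions in which they do so for a damped wave equation.

Let $\Omega\subset\R^n$ be a bounded domain with $C^\infty$ boundary, and put $Q=(0,\infty)\times\Omega$ and $\Sigma=(0,\infty)\times\partial\Omega$. The state $y_u$ solves
\begin{equation}\label{eq:state}
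\begin{cases}
\ddot y+\dot y=\Delta y+uy+f&\text{in }Q,\\
y=0&\text{on }\Sigma,\\
y(0)=y_0,\quad \dot y(0)=y_1&\text{in }\Omega.
\end{cases}
\end{equation}
With $m:=\max\{n,2\}$, the control space and the admissible set are
\[
\V:=L^2(Q)\cap L^m(Q),\qquad \Uad:=\{u\in\V:\ \alpha\le u\le\beta\text{ a.e. in }Q\}.
\]
Writing $\|\cdot\|_2$ for the norm of $L^2(Q)$, we consider
\begin{equation}\label{P}\tag{P}
\min_{u\in\Uad}J(u),\qquad J(u):=\frac12\|y_u-y_d\|_2^2+\frac\gamma2\|u\|_2^2 .
\end{equation}
The standing assumptions are the following.
\begin{itemize}
\item $y_0\in H_0^1(\Omega)$, $y_1\in L^2(\Omega)$, $f,y_d\in L^2(Q)$ and $\gamma>0$.
\item The bounds $\alpha,\beta:Q\to[-\infty,\infty]$ are measurable, and $\Uad\ne\emptyset$.
\end{itemize}
Some statements also use the condition
\begin{equation}\label{B}\tag{B}
n\le2\qquad\text{or}\qquad \alpha,\beta\in L^\infty(Q).
\end{equation}
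Under \eqref{B}, the set $\Uad$ contains every $u\in L^2(Q)$ between the bounds, and its $L^2$-bounded subsets are bounded in $\V$.

El Mezegueldy and Dardour \cite{ED} studied \eqref{P} with $f,y_d\in L^2(Q)\cap L^\infty(0,\infty;L^2(\Omega))$ and with bounds in
\[
\U:=L^2(0,\infty;L^\infty(\Omega))\cap L^\infty(Q)\hookrightarrow\V .
\]
This excludes nonzero constant bounds. Their main theorem \cite[Theorem 5.3]{ED} asserts, for every $n$, that a stationary control satisfies quadratic growth in a ball of $\U$ if the Hessian is $L^2$-coercive on the critical cone. We show that much more is true for $n\le4$ and that the assertion is false for $n\ge5$.
\begin{enumerate}
\item Let $n\le4$, assume \eqref{B}, and let $\bar u$ be stationary. Then $J''(\bar u)[v,v]>0$ for all nonzero critical directions $v\in L^2(Q)$ if and only if, for some $\delta,\rho>0$,
\[
J(u)\ge J(\bar u)+\delta\|u-\bar u\|_2^2\qquad\text{for all }u\in\Uad\text{ with }\|y_u-y_{\bar u}\|_2\le\rho .
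\]
Only the states are required to be close. If the critical cone is nontrivial, we also determine the supremum of the possible $\delta$. Without \eqref{B}, the growth holds on subsets of $\Uad$ that are bounded in $L^n(Q)$ (Theorem~\ref{thm:main}).
\item For $n\ge5$ the same conclusions hold if the state and the adjoint state satisfy a condition of type $L^p_tL^q_x$ with $1/p+n/q=1$ and $2\le p\le 2(n-1)/(n-2)$. This is condition \eqref{H} below. It holds, for example, if both functions are bounded.
\item For every $n\ge5$ there are data satisfying all assumptions of \cite{ED} and a stationary control, with Hessian coercive on the critical cone, that is not a local minimizer in $\U$. Its state and adjoint state belong to $L^p_tL^q_x$ whenever $1/p+n/q>1$, so the exponents in \eqref{H} cannot be lowered (Theorem~\ref{thm:counter}).
\end{enumerate}

The difficulty lies in the indefinite part $2\int_Q\bar\phi\,v\,G_{\bar u}(v\bar y)$ of the Hessian. Here $\bar y$ is the state, $\bar\phi$ is the adjoint state and $G_{\bar u}$ is the solution operator of the linearized equation. Waves do not gain regularity, and $\bar y$ and $\bar\phi$ are in general unbounded even if the control is bounded. The threshold can be guessed from scaling. A wave of unit energy can focus on a length $\lambda^{-1}$ with amplitude $\lambda^{n/2-1}$, while $G_{\bar u}$ gains $\lambda^{-2}$ on that scale. The indefinite term can therefore be of size $\lambda^{n-4}\|v\|_2^2$.

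For the positive results we replace Taylor's formula by an exact expression for $J(u)-J(\bar u)$. We then show that the operators $v\mapsto\bar\phi\,G_u(v\bar y)$ turn weak convergence of $(u,v)$ into strong convergence in $L^2(Q)$. Exponential decay handles large times. Sobolev embeddings handle $n\le3$, and for $n=4$ we use two Strichartz estimates at the boundary of the range of Blair, Smith and Sogge \cite{BSS}. In the counterexample, the state and the adjoint state are built from wave packets with disjoint supports. Such packets do not contribute to the gradient, but a small potential can couple their foci and lower the cost.

First-order conditions for bilinear control of plates and waves go back to Bradley and Lenhart \cite{BL} and Liang \cite{Liang}. For scalar controls depending only on time, on a finite horizon, second-order conditions were obtained by Aronna, Bonnans and Kr\"oner \cite{ABK}. In that setting El Mezegueldy and Dardour \cite{ED2} recently derived quadratic growth from positivity on the critical cone, for a cost with a sparsity term. Aronna and Tr\"oltzsch \cite{AT} treated the Fokker--Planck equation. Infinite-horizon second-order theory for semilinear parabolic equations is developed by Casas and Kunisch \cite{CK} and by Casas and Jork \cite{CJ}. Kunisch and Meinlschmidt \cite{KM} used Strichartz estimates to obtain second-order conditions for the three-dimensional quintic wave equation, with additive control and a finite horizon.

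Several of our tools are standard. The truncation of critical directions and the contradiction argument with normalized directions follow Bonnans and Shapiro \cite{BS} and Casas and Tr\"oltzsch \cite{CT12}. Quadratic growth in neighborhoods of the state was studied for elliptic and parabolic equations in \cite{BBS,CT16}. Expansions of the cost around a stationary point without smallness of the increment are used, for example, in \cite{ADH}, and focusing wave packets are a classical device in harmonic analysis. To our knowledge, the no-gap theorem for space-time potentials in the wave equation, the critical dimension and the counterexample are new. No result of \cite{ED} is used in the proofs.

Section~\ref{sec:wp} contains the estimates for the state equation. Section~\ref{sec:diff} treats the adjoint equation and the derivatives of the cost. Existence and first-order conditions are in Section~\ref{sec:first}. The main theorems are proved in Section~\ref{sec:second}, and Section~\ref{sec:concl} lists what remains open.

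\section{Well-posedness and regularity of the state equation}\label{sec:wp}

This section provides estimates that are uniform for potentials in bounded subsets of $L^m(Q)$.

Let $H_s$ be the scale of Hilbert spaces generated by the Dirichlet Laplacian, so that $H_0=L^2(\Omega)$, $H_1=H_0^1(\Omega)$ and $H_{-s}=H_s'$. We put $\HH_s=H_s\times H_{s-1}$, $\bw=(w,\dot w)$, $I_j=[j,j+1]$ and $Q_T=(0,T)\times\Omega$. Mixed norms $L^pL^q$, with time first, are taken of jointly measurable functions; this also applies to $\U$. We write
\[
\Box=\partial_t^2-\Delta,\qquad L_u=\Box+\partial_t-u,\qquad L_u^*=\Box-\partial_t-u .
\]
The spaces $\Y_s$, of functions with $\bw\in C([0,\infty);\HH_s)$, and $\F_s$ are defined by finiteness of
\[
\|w\|_{\Y_s}^2=\sum_{j\ge0}\max_{I_j}\|\bw\|_{\HH_s}^2,\qquad
\|F\|_{\F_s}^2=\sum_{j\ge0}\|F\|_{L^1(I_j;H_{s-1})}^2 .
\]
If $w\in\Y_s$, then $\bw\in L^r(0,\infty;\HH_s)$ for $2\le r\le\infty$, and $\bw(t)\to0$ as $t\to\infty$. The space $L^r(0,\infty;H_{s-1})$ embeds in $\F_s$ for $1\le r\le2$.

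We call $s$ \emph{admissible} if $s=\frac12$, or if $n\ge3$ and $s\in\{0,1\}$. The embeddings $H_{1/2}\hookrightarrow L^{2m/(m-1)}(\Omega)$ and, for $n\ge3$, $H_1\hookrightarrow L^{2n/(n-2)}(\Omega)$, together with their duals, give for admissible $s$
\begin{equation}\label{eq:mult}
\|uw\|_{H_{s-1}}\le C\|u\|_{L^m(\Omega)}\|w\|_{H_s},\qquad
\|uw\|_{\F_s}\le C\|u\|_{L^m(Q)}\|w\|_{\Y_s}.
\end{equation}

\begin{definition}[Weak solution]
Let $s$ be admissible, $u\in L^m(Q)$ and $F\in\F_s$. A function $w$ with $\bw\in C([0,\infty);\HH_s)$ is a weak solution of $L_uw=F$ if the equation, tested with any Dirichlet eigenfunction, holds in the sense of distributions in time. Solutions of $L_u^*w=F$ are defined in the same way.
\end{definition}

Let $e^{t\mathcal A}$ be the semigroup of $\ddot w+\dot w-\Delta w=0$. Solving the equation for each eigenfunction shows that $w$ is a weak solution of $L_uw=F$ if and only if
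\begin{equation}\label{eq:duhamel}
\bw(t)=e^{t\mathcal A}\bw(0)+\int_0^te^{(t-\tau)\mathcal A}\bigl(0,(uw+F)(\tau)\bigr)\dd\tau .
\end{equation}
The semigroup is exponentially stable on $\HH_1$ and commutes with the powers of $-\Delta$. Hence there is $\omega>0$ with $\|e^{t\mathcal A}\|_{\mathcal L(\HH_s)}\le Ce^{-2\omega t}$ for all $s$.

\begin{lemma}\label{lem:energy}
Let $s$ be admissible and $\|u\|_{L^m(Q)}\le M$. For $\bw(0)\in\HH_s$ and $F\in\F_s$, the equation $L_uw=F$ has a unique weak solution. It satisfies
\begin{align}
\|\bw(t)\|_{\HH_s}&\le C_M\Bigl(e^{-\omega t}\|\bw(0)\|_{\HH_s}+\int_0^te^{-\omega(t-\tau)}\|F(\tau)\|_{H_{s-1}}\dd\tau\Bigr),\label{eq:decay}\\
\|w\|_{\Y_s}&\le C_M\bigl(\|\bw(0)\|_{\HH_s}+\|F\|_{\F_s}\bigr).\label{eq:energy}
\end{align}
\end{lemma}

\begin{proof}
The function $t\mapsto\|u(t)\|_{L^m(\Omega)}$ is locally integrable. By \eqref{eq:mult}, Picard iteration in \eqref{eq:duhamel} gives existence and uniqueness. Gronwall's lemma, applied to $e^{2\omega t}\|\bw(t)\|_{\HH_s}$, gives \eqref{eq:decay} with the kernel $e^{-\omega(t-\tau)}$ replaced by
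\[
\exp\Bigl(-2\omega(t-\tau)+C\int_\tau^t\|u(r)\|_{L^m(\Omega)}\dd r\Bigr).
\]
By H\"older's and Young's inequalities,
\[
C\int_\tau^t\|u(r)\|_{L^m(\Omega)}\dd r\le CM(t-\tau)^{1-1/m}\le\omega(t-\tau)+C_M .
\]
This proves \eqref{eq:decay}. Taking the maximum over each $I_k$ and using Young's inequality for discrete convolutions gives \eqref{eq:energy}.
\end{proof}

We denote by $G_uF$ the solution with zero initial data. By uniqueness it does not depend on $s$. Put $\Y:=\Y_1$ if $n\ge3$ and $\Y:=\Y_{1/2}$ if $n\le2$. Every $u\in\V$ then has a unique state $y_u\in\Y\hookrightarrow L^2(Q)$, so $J$ is finite on $\V$. For bounded $u$, uniqueness shows that $y_u$ is the usual finite-energy solution.

In dimensions $n\ge4$ we use the following known estimates.

\begin{lemma}[Blair, Smith and Sogge \cite{BSS}]\label{lem:bss}
Let $n\ge4$, $s\in\{\frac12,1\}$, $2<a\le\infty$ and $2\le b<\infty$, with
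\[
\frac1a+\frac nb=\frac n2-s,\qquad \frac1a+\frac1b\le\frac12 .
\]
If $\Box w=F_1+F_2$ on $I_j\times\Omega$ with Dirichlet conditions, where $F_2=0$ unless $s=\frac12$, then
\[
\max_{I_j}\|\bw\|_{\HH_s}+\|w\|_{L^a(I_j;L^b)}\le C\bigl(\|\bw(j)\|_{\HH_s}+\|F_1\|_{L^1(I_j;H_{s-1})}+\|F_2\|_{L^{a'}(I_j;L^{b'})}\bigr).
\]
\end{lemma}

The homogeneous estimate is \cite[Theorem 1.1]{BSS}, and $F_1$ is handled by Duhamel's formula. The contribution of $F_2$ to the $L^aL^b$ norm is bounded in \cite[Corollary 1.2]{BSS}, by means of the Christ--Kiselev lemma \cite{ChK}. The bound for its contribution to the $\HH_{1/2}$ norm is the dual of the homogeneous estimate.

\begin{definition}\label{def:pair}
We call $(p,q)$ a \emph{critical pair} if $1/p+m/q=1$ and either $p=2$, or $n\ge4$ and $2<p\le2(n-1)/(n-2)$. We denote by $\mathcal Z_{p,q}$ the space of functions $\eta$ whose norms $\|\eta\|_{L^p(I_j;L^q(\Omega))}$ are finite and tend to zero as $j\to\infty$. Its norm is the supremum of these numbers.
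\end{definition}

Since $p$ and $q$ are finite, $C_c(Q)$ is dense in $\mathcal Z_{p,q}$. The next estimate is the basis of the second-order analysis.

\begin{theorem}\label{thm:tri}
Let $(p,q)$ be a critical pair and $\|u\|_{L^m(Q)}\le M$. For $v\in L^2(Q)$ and $\eta,\psi\in\mathcal Z_{p,q}$,
\begin{equation}\label{eq:tri}
\|G_u(v\eta)\|_2\le C_M\|\eta\|_{\mathcal Z_{p,q}}\|v\|_2,\qquad
\|\psi\,G_u(v\eta)\|_2\le C_M\|\psi\|_{\mathcal Z_{p,q}}\|\eta\|_{\mathcal Z_{p,q}}\|v\|_2 .
\end{equation}
\end{theorem}

\begin{proof}
Put $1/a=1/2-1/p$ and $1/b=1/2-1/q$. By H\"older's inequality on each $I_j\times\Omega$, it suffices to prove that $w=G_uF$ satisfies
\begin{equation}\label{eq:glob}
\|w\|_{\Y_{1/2}}^2+\sum_k\|w\|_{L^a(I_k;L^b)}^2\le C_M\sum_jN_j^2,\qquad N_j:=\|F\|_{L^{a'}(I_j;L^{b'})}.
\end{equation}
If $p=2$, then $(a,b)=(\infty,2m/(m-1))$. In this case \eqref{eq:glob} follows from \eqref{eq:energy} with $s=\frac12$ and the embeddings $H_{1/2}\hookrightarrow L^b$ and $L^{b'}\hookrightarrow H_{-1/2}$.

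Let $p>2$. The conditions of Definition~\ref{def:pair} say that $(a,b)$ satisfies the hypotheses of Lemma~\ref{lem:bss} with $s=\frac12$. Since $q\ge n$, we have $L^{b'}\hookrightarrow H_{-1}$, so $G_uF$ is defined by Lemma~\ref{lem:energy} with $s=0$. By density we may assume $F\in C_c(Q)$.

Let $w_j=G_u(\mathbf 1_{I_j}F)$, which vanishes for $t\le j$. Let $w_j^0$ solve $\Box w_j^0=F$ on $I_j$ with zero data at $t=j$. Lemma~\ref{lem:bss} gives $\max_{I_j}\|\bw_j^0\|_{\HH_{1/2}}\le CN_j$. On $I_j$ we have
\[
L_u(w_j-w_j^0)=uw_j^0-\dot w_j^0,
\]
and by \eqref{eq:mult} the right-hand side has norm at most $C_MN_j$ in $L^1(I_j;H_{-1/2})$. We apply \eqref{eq:decay} first to $w_j-w_j^0$ on $I_j$, and then to $w_j$ from time $j+1$ on. This yields
\[
\max_{I_k}\|\bw_j\|_{\HH_{1/2}}\le C_Me^{-\omega(k-j)}N_j\qquad(k\ge j).
\]
Lemma~\ref{lem:bss}, applied on $I_k$ to $\Box w_j=(uw_j-\dot w_j)+\mathbf 1_{I_j}F$, gives the same bound for $\|w_j\|_{L^a(I_k;L^b)}$. Summing over $j$ and using Young's inequality in $\ell^2$ proves \eqref{eq:glob}.
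\end{proof}

\section{Differentiability analysis}\label{sec:diff}

We construct the adjoint state, examine its integrability, and derive an exact formula for the increments of the cost.

\subsection{The adjoint equation}

\begin{lemma}\label{lem:adj}
For $u\in\V$ and $g\in L^2(Q)$, the equation $L_u^*\phi=g$ has a unique weak solution $\phi\in\Y$. It depends continuously on $g$ and satisfies
\begin{equation}\label{eq:dual}
\int_Qg\,G_uF=\int_0^\infty\langle F,\phi\rangle\dd t\qquad\text{for all }F\in\F_{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
For an integer $T$, solve the equation on $(0,T)$ with zero data at $t=T$, and extend the solution $\phi_T$ by zero. The reflection $t\mapsto T-t$ turns this into a forward problem, with a potential of no larger $L^m$ norm. Thus \eqref{eq:energy} gives $\|\phi_T\|_{\Y}\le C\|g\|_2$, with $C$ independent of $T$. For $T'>T$ it also gives $\|\phi_{T'}-\phi_T\|_\Y\le C\|g\mathbf 1_{\{t>T\}}\|_2$. The limit of $\phi_T$ is a solution in $\Y$.

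Let $\phi\in\Y$ be any solution and $w=G_uF$. The function $\langle\dot w+w,\phi\rangle-\langle w,\dot\phi\rangle$ has derivative $\langle F,\phi\rangle-\langle g,w\rangle$. To see this, project onto finitely many eigenfunctions and pass to the limit in the integrated identity; the terms $\langle uw,\phi\rangle$ and $\langle w,u\phi\rangle$ then cancel. The function vanishes at $t=0$ and tends to zero at infinity. This proves \eqref{eq:dual}, which in turn implies uniqueness.
\end{proof}

The adjoint state $\phi_u$ is the solution for $g=y_u-y_d$. We say that a control $u$ satisfies condition \eqref{H} if
\begin{equation}\label{H}\tag{H}
y_u,\ \phi_u\in\mathcal Z_{p,q}\quad\text{for some critical pair }(p,q).
\end{equation}

\begin{proposition}\label{prop:H}
If $n\le4$, every $u\in\V$ satisfies \eqref{H}. If $n\ge5$, condition \eqref{H} holds whenever $y_u,\phi_u\in L^\infty(Q)$.
\end{proposition}

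\begin{proof}
For $n\le3$ take $(p,q)=(2,2m)$. Use $H_{1/2}\hookrightarrow L^4$ if $n\le2$, and $H_1\hookrightarrow L^6$ if $n=3$.

For $n=4$ take $(p,q)=(3,6)$. By \eqref{eq:mult}, the functions
\[
\Box y_u=uy_u-\dot y_u+f,\qquad \Box\phi_u=u\phi_u+\dot\phi_u+y_u-y_d
\]
belong to $\F_1$. Lemma~\ref{lem:bss} with $(a,b,s)=(3,6,1)$ shows that the norms of $y_u$ and $\phi_u$ in $L^3(I_j;L^6)$ are square summable in $j$.

Finally, if $w\in\Y\cap L^\infty(Q)$, then $\|w(t)\|_{L^{2n}}\le\|w\|_{L^\infty(Q)}^{1-1/n}\|w(t)\|_{L^2}^{1/n}\to0$. Hence $w\in\mathcal Z_{2,2n}$.
\end{proof}

\subsection{Differentiability of the control-to-state mapping}

\begin{theorem}\label{thm:diff}
The mapping $S:\V\to\Y$, $S(u)=y_u$, is real analytic, and $S'(u)[h]=G_u(hy_u)$. Moreover, for all $u,h\in\V$,
\begin{equation}\label{eq:incr}
y_{u+h}-y_u=G_u(hy_{u+h})=G_{u+h}(hy_u).
\end{equation}
\end{theorem}

\begin{proof}
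Subtracting the two state equations gives \eqref{eq:incr}. By \eqref{eq:mult} and \eqref{eq:energy}, the operator $K_h:w\mapsto G_u(hw)$ has norm at most $C\|h\|_\V$ on $\Y$, and it is linear in $h$. For small $h$, the first equality in \eqref{eq:incr} gives the convergent power series $y_{u+h}=\sum_{j\ge0}K_h^jy_u$.
\end{proof}

\subsection{Differentiability of the cost functional}

Since $\Y\hookrightarrow L^{2m/(m-1)}(Q)$, the product of one function in $\V$ and two functions in $\Y$ is integrable over $Q$.

\begin{proposition}\label{prop:cost}
For all $u,h\in\V$, with $w=G_{u+h}(hy_u)$,
\begin{equation}\label{eq:exact}
J(u+h)-J(u)=\int_Q(\phi_uy_u+\gamma u)h+\frac12\|w\|_2^2+\int_Q\phi_u\,h\,w+\frac\gamma2\|h\|_2^2 .
\end{equation}
The functional $J$ is real analytic on $\V$. With $z_h=G_u(hy_u)$, its derivatives are
\begin{equation}\label{eq:der}
J'(u)[h]=\int_Q(\phi_uy_u+\gamma u)h,\qquad
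J''(u)[h,h]=\|z_h\|_2^2+2\int_Q\phi_u\,h\,z_h+\gamma\|h\|_2^2 .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:incr}, we have $w=y_{u+h}-y_u=G_u(h(y_u+w))$. Hence \eqref{eq:dual} gives
\[
\int_Q(y_u-y_d)w=\int_Q\phi_uh(y_u+w).
\]
Expanding the squares in $J(u+h)$ yields \eqref{eq:exact}. Analyticity follows from Theorem~\ref{thm:diff}. Inserting $w=z_h+O(\|h\|_\V^2)$ into \eqref{eq:exact} gives \eqref{eq:der}.
\end{proof}

\section{Existence and first-order optimality conditions}\label{sec:first}

\subsection{Existence of optimal controls}

The following continuity property is used both here and in Section~\ref{sec:second}.

\begin{lemma}\label{lem:weak}
Let $u_k\rightharpoonup u$ in $\V$ and $F_k\rightharpoonup F$ in $L^2(Q)$. Let $L_{u_k}w_k=F_k$ and $L_uw=F$, with the same initial data in $\HH_{1/2}$. Then $w_k\to w$ in $L^2(Q_T)$ for every $T$. If all $F_k$ vanish after a common time, then $w_k\to w$ in $L^2(Q)$.
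\end{lemma}

\begin{proof}
By \eqref{eq:energy}, the sequence $(w_k)$ is bounded in $\Y_{1/2}$. The embedding $H_{1/2}\hookrightarrow L^2(\Omega)$ is compact, so by the Arzel\`a--Ascoli theorem every subsequence has a further subsequence converging in $C([0,T];L^2(\Omega))$ to some $\tilde w$. Along it, $u_kw_k\rightharpoonup u\tilde w$ in $L^1(Q_T)$. These products are bounded in $L^2(0,T;H_{-1/2})$ by \eqref{eq:mult}, so they converge weakly in that space as well. Passing to the weak limit in \eqref{eq:duhamel} and using uniqueness gives $\tilde w=w$. Under the last assumption, \eqref{eq:decay} shows that the $w_k$ decay exponentially, uniformly in $k$.
\end{proof}

\begin{theorem}
Under \eqref{B}, problem \eqref{P} has a solution.
\end{theorem}

\begin{proof}
A minimizing sequence is bounded in $L^2(Q)$, and hence in the reflexive space $\V$. A subsequence converges weakly to some $u$, which lies in the closed convex set $\Uad$. Lemma~\ref{lem:weak} gives
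\[
\tfrac12\|y_u-y_d\|_{L^2(Q_T)}^2+\tfrac\gamma2\|u\|_2^2\le\inf_{\Uad}J\qquad\text{for every }T.
\]
Let $T\to\infty$.
\end{proof}

\subsection{First-order necessary conditions}

For $\bar u\in\Uad$ we write $\bar y=y_{\bar u}$, $\bar\phi=\phi_{\bar u}$ and $d=\bar\phi\bar y+\gamma\bar u$. We call $\bar u$ \emph{stationary} if $J'(\bar u)[u-\bar u]\ge0$ for all $u\in\Uad$. We call it a \emph{local minimizer in $\U$} if, for some $\rho>0$, it minimizes $J$ among the $u\in\Uad$ with $\|u-\bar u\|_\U\le\rho$.

\begin{proposition}\label{prop:first}
A control $\bar u\in\Uad$ is stationary if and only if
\begin{equation}\label{eq:sign}
d\ge0\ \text{ a.e. on }\{\bar u<\beta\},\qquad d\le0\ \text{ a.e. on }\{\bar u>\alpha\}.
\end{equation}
Every local minimizer in $\U$ is stationary.
\end{proposition}

\begin{proof}
Condition \eqref{eq:sign} implies $d\,(u-\bar u)\ge0$ a.e.\ for every $u\in\Uad$, and hence stationarity. Conversely, let $\bar u$ be stationary or a local minimizer in $\U$. For a measurable set $E\subset Q_k\cap\{\bar u+1/k\le\beta\}$, we have $\mathbf 1_E\in\U$ and $\bar u+\eps\mathbf 1_E\in\Uad$ for $0<\eps\le1/k$. Therefore $\int_Ed\ge0$. This proves the first inequality in \eqref{eq:sign}, and the second is proved in the same way.
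\end{proof}

Condition \eqref{eq:sign} is the projection formula $\bar u=\Pi_{[\alpha,\beta]}(-\bar\phi\bar y/\gamma)$.

\section{Second-order optimality conditions}\label{sec:second}

For a stationary control $\bar u$, the critical cone is
\[
\CC:=\bigl\{v\in L^2(Q):\ v\ge0\text{ on }\{\bar u=\alpha\},\ \ v\le0\text{ on }\{\bar u=\beta\},\ \ dv=0\text{ a.e.}\bigr\}.
\]
It is convex and closed in $L^2(Q)$. By \eqref{eq:sign}, the two sign conditions imply $dv\ge0$. For $v\in\V$, the last condition is therefore equivalent to $J'(\bar u)[v]=0$. Thus $\CC\cap\U$ is the cone used in \cite{ED}. We write
\[
z_v:=G_{\bar u}(v\bar y),\qquad \QQ(v):=\|z_v\|_2^2+2\int_Q\bar\phi\,v\,z_v+\gamma\|v\|_2^2 .
\]
For $v\in\V$ this is $J''(\bar u)[v,v]$. If $\bar u$ satisfies \eqref{H}, Theorem~\ref{thm:tri} shows that $\QQ$ is a continuous quadratic form on all of $L^2(Q)$.

\begin{lemma}\label{lem:compact}
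Let $\bar u$ satisfy \eqref{H}. If $u_k\rightharpoonup u$ in $\V$ and $v_k\rightharpoonup v$ in $L^2(Q)$, then
\[
G_{u_k}(v_k\bar y)\to G_u(v\bar y)\quad\text{and}\quad
\bar\phi\,G_{u_k}(v_k\bar y)\to\bar\phi\,G_u(v\bar y)\qquad\text{strongly in }L^2(Q).
\]
In particular, if $\|v_k\|_2=1$ for all $k$, then $\QQ(v_k)\to\QQ(v)+\gamma(1-\|v\|_2^2)$.
\end{lemma}

\begin{proof}
Replace $\bar y$ and $\bar\phi$ by $\eta,\psi\in C_c(Q)$. Then $v_k\eta\rightharpoonup v\eta$ in $L^2(Q)$ with a common compact support, and $\psi$ is bounded. Both limits therefore follow from Lemma~\ref{lem:weak}. Now let $\eta\to\bar y$ and $\psi\to\bar\phi$ in $\mathcal Z_{p,q}$. By \eqref{eq:tri}, the errors caused by the replacement tend to zero uniformly in $k$. The last assertion is the case $u_k=\bar u$.
\end{proof}

\subsection{Necessary and sufficient conditions}

The growth inequality under consideration is
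\begin{equation}\label{eq:growth}
J(u)\ge J(\bar u)+\delta\|u-\bar u\|_2^2 .
\end{equation}

\begin{theorem}[Second-order necessary conditions]\label{thm:nec}
Let $n\ge1$, $\bar u\in\Uad$, $\delta\ge0$ and $\rho>0$. Suppose that \eqref{eq:growth} holds for all $u\in\Uad$ with $\|u-\bar u\|_\U\le\rho$. Then $\bar u$ is stationary, and
\[
\QQ(v)\ge2\delta\|v\|_2^2\qquad\text{for all }v\in\CC\cap\V .
\]
If $\bar u$ satisfies \eqref{H}, this inequality holds for all $v\in\CC$.
\end{theorem}

\begin{proof}
Stationarity follows from Proposition~\ref{prop:first}. For $v\in\CC$ put
\begin{equation}\label{eq:trunc}
v_k:=v\mathbf 1_{E_k},\qquad E_k:=Q_k\cap\{|v|\le k\}\cap\{\alpha\le\bar u+v/k\le\beta\}.
\end{equation}
By the sign conditions on $v$, the sets $E_k$ increase to $Q$ up to a null set. Thus $v_k\in\CC\cap\U$ converges to $v$ in $L^2(Q)$, and also in $\V$ if $v\in\V$. For $0<\eps\le1/k$ the control $\bar u+\eps v_k$ is admissible, and as $\eps\to0$
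\[
\delta\eps^2\|v_k\|_2^2\le J(\bar u+\eps v_k)-J(\bar u)=\tfrac12\eps^2\QQ(v_k)+o(\eps^2).
\]
Hence $\QQ(v_k)\ge2\delta\|v_k\|_2^2$. Let $k\to\infty$.
\end{proof}

We can now state the main positive result.

\begin{theorem}[No-gap conditions and strong local optimality]\label{thm:main}
Let $\bar u\in\Uad$ be stationary. Assume that $n\le4$, or that $n\ge5$ and $\bar u$ satisfies \eqref{H}. The following statements are equivalent.
\begin{enumerate}[\upshape(a)]
\item $\QQ(v)>0$ for all $v\in\CC\setminus\{0\}$.
\item There is $c>0$ such that $J''(\bar u)[v,v]\ge c\|v\|_2^2$ for all $v\in\CC\cap\U$.
\item There are $\delta,\rho>0$ such that \eqref{eq:growth} holds for all $u\in\Uad$ with $\|u-\bar u\|_\U\le\rho$.
\item There is $\delta>0$ such that, for every $M>0$ and some $\rho=\rho(M)>0$, inequality \eqref{eq:growth} holds for all $u\in\Uad$ with $\|u\|_{L^m(Q)}\le M$ and $\|y_u-\bar y\|_2\le\rho$.
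\end{enumerate}
Under \eqref{B}, they are also equivalent to each of the following.
\begin{enumerate}[\upshape(a)]
\setcounter{enumi}{4}
\item There are $\delta,\rho>0$ such that \eqref{eq:growth} holds for all $u\in\Uad$ with $\|y_u-\bar y\|_2\le\rho$.
\item There are $\delta,\rho>0$ such that \eqref{eq:growth} holds for all $u\in\Uad$ with $\|u-\bar u\|_2\le\rho$.
\end{enumerate}
Put $\mu:=\inf\{\QQ(v):v\in\CC,\ \|v\|_2=1\}$ if $\CC\ne\{0\}$, and $\mu:=\gamma$ otherwise. If {\upshape(a)} holds, then $\mu>0$, and every $\delta\in(0,\mu/2)$ can be used in the growth statements above. If $\CC\ne\{0\}$, no $\delta>\mu/2$ can be used in any of them.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:H}, condition \eqref{H} holds in all cases.

\medskip
\noindent\textbf{Step 1: $\mu\le\gamma$, and (a) implies $\mu>0$.}
We may assume that $\CC$ contains some $v\ne0$. Restrict $v$ to pairwise disjoint subsets of $\{v\ne0\}$ of positive measure, and normalize. This gives an orthonormal sequence in $\CC$. By Lemma~\ref{lem:compact}, $\QQ$ tends to $\gamma$ along it, so $\mu\le\gamma$.

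Next take a minimizing sequence for $\mu$ that converges weakly to some $v\in\CC$. Lemma~\ref{lem:compact} gives $\mu=\QQ(v)+\gamma(1-\|v\|_2^2)$. Under (a) this is positive, whether or not $v=0$.

\medskip
Assume now that $\mu>0$, and fix $\delta\in(0,\mu/2)$. We prove (d) and, under \eqref{B}, also (e). If either fails, there are $u_k=\bar u+h_k\in\Uad$ with
\begin{equation}\label{eq:contra}
w_k:=y_{u_k}-\bar y\to0\ \text{ in }L^2(Q),\qquad J(u_k)<J(\bar u)+\delta\|h_k\|_2^2 .
\end{equation}
In the case of (d), the $u_k$ are bounded in $L^m(Q)$. The strict inequality shows that $h_k\ne0$.

\medskip
\noindent\textbf{Step 2: $h_k\to0$ in $L^2(Q)$.}
Since $J(u_k)\ge\frac\gamma2\|u_k\|_2^2$ and $\delta<\gamma/2$, the sequence $(u_k)$ is bounded in $L^2(Q)$. In both cases it is therefore bounded in $\V$. Pass to a subsequence with $h_k\rightharpoonup h$ in $\V$.

By \eqref{eq:incr}, we have $w_k=G_{u_k}(h_k\bar y)$. Lemma~\ref{lem:compact} gives $w_k\to w$ and $\bar\phi w_k\to\bar\phi w$ in $L^2(Q)$, where $w=G_{\bar u+h}(h\bar y)$. By \eqref{eq:contra}, $w=0$. Since $dh_k\ge0$, the identity \eqref{eq:exact} and \eqref{eq:contra} yield
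\[
\Bigl(\frac\gamma2-\delta\Bigr)\|h_k\|_2^2\le-\int_Q\bar\phi\,w_k\,h_k\longrightarrow0 .
\]
Thus $r_k:=\|h_k\|_2\to0$, and $u_k\rightharpoonup\bar u$ in $\V$.

\medskip
\noindent\textbf{Step 3: the limit direction is critical.}
Put $v_k=h_k/r_k$, and pass to a subsequence with $v_k\rightharpoonup v$ in $L^2(Q)$. Then $\|v\|_2\le1$, and $v$ satisfies the sign conditions in the definition of $\CC$. By Lemma~\ref{lem:compact}, the functions $\zeta_k:=w_k/r_k=G_{u_k}(v_k\bar y)$ satisfy $\zeta_k\to z_v$ and $\bar\phi\zeta_k\to\bar\phi z_v$ in $L^2(Q)$. Dividing \eqref{eq:exact} by $r_k^2/2$ gives
\begin{equation}\label{eq:scaled}
\frac2{r_k}\int_Qd\,v_k+\Bigl[\|\zeta_k\|_2^2+2\int_Q\bar\phi\,\zeta_k\,v_k+\gamma\Bigr]<2\delta .
\end{equation}
The bracket converges to $\QQ(v)+\gamma(1-\|v\|_2^2)$. Since $dv_k\ge0$, it follows that $dv_k\to0$ in $L^1(Q)$. On each set $Q_j\cap\{|d|\le j\}$ we also have $dv_k\rightharpoonup dv$ in $L^2$. Hence $dv=0$ a.e., and $v\in\CC$.

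\medskip
\noindent\textbf{Step 4: the contradiction.}
Drop the first term in \eqref{eq:scaled}, which is nonnegative, and pass to the limit. Using $\mu\le\gamma$, we obtain
\[
2\delta\ge\QQ(v)+\gamma(1-\|v\|_2^2)\ge\mu\|v\|_2^2+\gamma(1-\|v\|_2^2)\ge\mu .
\]
This contradicts $\delta<\mu/2$. So (a) implies (d) and, under \eqref{B}, also (e).

\medskip
\noindent\textbf{Step 5: the remaining implications.}
The continuity of $S$ on $\V$ and the embedding $\U\hookrightarrow\V$ give (d)$\Rightarrow$(c). Under \eqref{B}, convergence in $L^2(Q)$ within $\Uad$ implies convergence in $\V$, so (e)$\Rightarrow$(f)$\Rightarrow$(c). None of these implications changes $\delta$.

Theorem~\ref{thm:nec} gives (c)$\Rightarrow$(b), and it shows that $2\delta\le\mu$ if $\CC\ne\{0\}$. Finally, $\CC\cap\U$ is dense in $\CC$ by \eqref{eq:trunc}, and $\QQ$ is continuous on $L^2(Q)$. Hence (b)$\Rightarrow$(a).
\end{proof}

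\begin{remark}
For $\alpha,\beta\in\U$, the implication (b)$\Rightarrow$(c) is the assertion of \cite[Theorem 5.3]{ED}. The argument given there treats the normalized directions $v_k$ as bounded in $\U$ and applies the coercivity hypothesis to them. In general they are neither bounded in $\U$ nor critical. The next theorem shows that the argument cannot be repaired for $n\ge5$.
\end{remark}

\subsection{Failure in dimensions five and higher}

\begin{theorem}[Failure of the sufficient condition]\label{thm:counter}
Let $n\ge5$ and $y_0=y_1=0$, and let $\Omega$ and $\gamma>0$ be arbitrary. Let $\alpha\in\U$ with $0\le\alpha\le\beta$, and assume that $\beta-\alpha\ge c_0>0$ on some open ball $B\Subset Q$. Then there are compactly supported $f,y_d\in L^\infty(0,\infty;L^2(\Omega))$, of arbitrarily small norm, such that $\bar u=\alpha$ has the following properties.
\begin{enumerate}[\upshape(i)]
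\item $\bar u$ is stationary, and $J''(\bar u)[v,v]=\gamma\|v\|_2^2$ for all $v\in\CC\cap\V$.
\item $\bar y$ and $\bar\phi$ have compact support. They belong to $L^pL^q$ for all $p,q\in[1,\infty]$ with $1/p+n/q>1$.
\item There are nonzero $h_k\in C_c^\infty(Q)$ with $\bar u+h_k\in\Uad$, $\|h_k\|_\U\to0$ and
\[
\frac{J(\bar u+h_k)-J(\bar u)}{\|h_k\|_{L^1(Q)}}\longrightarrow-\infty .
\]
In particular, $\bar u$ is not a local minimizer in $\U$.
\end{enumerate}
\end{theorem}

The choice $\alpha=0$, $\beta=e^{-t}$ satisfies all assumptions of \cite{ED}, and the critical cone is then nontrivial. The constant bounds $\alpha=0$, $\beta=1$ are covered as well.

The proof uses two lemmas. We write $X=(t,x)\in\R^{1+n}$, denote by $e_1,\dots,e_n$ the standard basis of $\R^n$, and put
\[
\nu:=\frac{n(n+2)}2,\qquad [W]:=\|W\|_{L^\infty L^2}+\|\nabla_{X}W\|_{L^\infty L^2}.
\]
Fix a nonzero $g\in C_c^\infty(\R^{1+n})$ that is radial in $x$, is supported in $\{|X|<1/6\}$ and satisfies $0\le g\le\frac12$. Let $Z$ be the solution of $\Box Z=g$ in $\R^{1+n}$ that vanishes for $t\le-1/6$. It is smooth, radial in $x$, and supported in $\{|x|\le t+1\}$.

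The first lemma produces two almost free waves with disjoint supports. Their error decays faster than any power of a parameter $R$, whereas their coupling through a potential decays only polynomially.

\begin{lemma}\label{lem:beams}
Let $n\ge5$. For all large $R$ there are $Y,\Phi,V\in C^\infty(\R^{1+n})$ with the following properties. The constants do not depend on $R$.
\begin{enumerate}[\upshape(i)]
\item $Y\Phi=0$. For $W\in\{Y,\Phi\}$ and every $K$,
\[
[W]\le C,\qquad\|\Box W\|_{L^\infty L^2}\le C_KR^{-K},\qquad
\|W\|_{L^pL^q}\le C\quad(1\le p\le\infty,\ \tfrac92\le q\le\infty).
\]
\item $0\le V\le1$, and $V$ is supported in $\{-1\le t\le R+1,\ |x|\le R+2\}$. Moreover,
\[
VY=g,\qquad\|V\|_{L^1}+\|V\Phi\|_{L^1L^2}\le C,\qquad\int_{\R^{1+n}}V\Phi Z\le-cR^{-\nu}\quad\text{with }c>0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: two wave packets.}
Put $\kappa=1/25$. For $j=1,2$ choose a nonnegative $\varrho_j\in C_c^\infty(\R^n)$ of integral one, supported where $1\le|\xi|\le2$ and $|\xi/|\xi|-e_j|\le\kappa/4$. Define
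\[
Y_j(t,x)=\int_{\R^n}\cos(x\cdot\xi-t|\xi|)\,\varrho_j(\xi)\dd\xi .
\]
Then $\Box Y_j=0$, and $[Y_j]<\infty$ by Plancherel's theorem. Since $Y_j(0)=1$ and $|\nabla_XY_j|\le3$, we have $Y_j\ge\frac12$ on $\{|X|\le1/6\}$.

Stationary phase gives the standard bound $\|Y_j(t)\|_{L^\infty}\le C(1+|t|)^{-(n-1)/2}$; see \cite[Chapter VIII]{Stein}. For $q\ge9/2$ we have $(n-1)(\frac12-\frac1q)\ge\frac{10}9$. Interpolation with $L^2$ therefore gives
\begin{equation}\label{eq:disp}
\|Y_j(t)\|_{L^q}\le C(1+|t|)^{-10/9}\qquad(q\ge9/2).
\end{equation}
If $|x-te_j|\ge\frac\kappa2|X|$, the gradient $x-t\xi/|\xi|$ of the phase has length at least $\frac\kappa4|X|$ on the support of $\varrho_j$. Repeated integration by parts then gives, for every $K$,
\begin{equation}\label{eq:tail}
|Y_j(X)|+|\nabla_XY_j(X)|\le C_K(1+|X|)^{-K}\qquad\text{if }|x-te_j|\ge\tfrac\kappa2|X| .
\end{equation}

Let $\theta\in C_c^\infty(-1,1)$ satisfy $0\le\theta\le1$ and $\theta=1$ on $[-\frac12,\frac12]$. Put
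\[
\chi_j(X)=\theta\Bigl(\frac{|x-te_j|}{\kappa\sqrt{R^2+|X|^2}}\Bigr),\qquad \widetilde Y_j=\chi_jY_j .
\]
The function $\chi_j$ is smooth and homogeneous of degree zero in $(R,X)$. Its first and second derivatives are therefore bounded uniformly for $R\ge1$. On their support, \eqref{eq:tail} applies and $|X|\ge\kappa R/3$. Together with \eqref{eq:disp}, this shows that $\widetilde Y_j$ satisfies the three estimates in (i). For large $R$ we also have $\widetilde Y_j=Y_j$ on $\{|X|\le1\}$.

\medskip
\noindent\textbf{Step 2: a point where $Z$ is not too small.}
Duhamel's formula in Fourier variables shows that $\nabla_XZ$ is bounded. For $t\ge1$ it also gives
\[
\widehat Z(t,\xi)=Z_0(\xi)\cos t|\xi|+Z_1(\xi)\sin t|\xi| .
\]
Here $Z_0,Z_1\in L^2(\R^n)$, because $|\xi|^{-1}$ is locally square integrable. They are not both zero, since $\int\dot Z(t,x)\dd x=\iint g>0$ for $t\ge1$. By the Riemann--Lebesgue lemma in the radial variable, $\|Z(t)\|_{L^2}$ has a positive limit as $t\to\infty$.

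The function $Z(R,\cdot)$ is radial and supported in $\{|x|\le R+1\}$. For large $R$ there is therefore a point
\[
P=(R,re_3),\qquad0\le r\le R+1,\qquad\text{with }|Z(P)|\ge2c_1R^{-n/2},
\]
where $c_1>0$ does not depend on $R$. Since $\nabla_XZ$ is bounded, there are a sign $\sigma\in\{-1,1\}$ and a ball $B_R$, with center $P$ and radius $c_2R^{-n/2}\le1/6$, such that $\sigma Z\le-c_1R^{-n/2}$ on $B_R$.

\medskip
\noindent\textbf{Step 3: disjoint supports.}
Put $Y=\widetilde Y_1$ and $\Phi=\sigma\widetilde Y_2(\cdot-P)$. Suppose that both are nonzero at some point $X$, and let $D=R+|X|$. Since $|P|\le3R$, the definition of the cutoffs gives
\[
|x-te_1|\le\kappa D,\qquad|x-re_3-(t-R)e_2|\le4\kappa D .
\]
Hence $|te_1-(t-R)e_2-re_3|\le5\kappa D$. It follows that $|t|\le5\kappa D$ and $|t-R|\le5\kappa D$, and then that $R\le10\kappa D$ and $|x|\le6\kappa D$. Thus $D\le21\kappa D<D$, which is impossible. This completes the proof of (i).

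\medskip
\noindent\textbf{Step 4: the potential.}
Choose $V_2\in C_c^\infty(B_R)$ with $0\le V_2\le1$ and $V_2=1$ on the concentric ball of half the radius. Put $V=g/Y_1+V_2$, where the quotient is extended by zero. On the support of $g$ we have $Y=Y_1\ge\frac12$, and hence $\Phi=0$. On $B_R$ we have $\sigma\Phi\ge\frac12$, and hence $Y=0$. Therefore $0\le V\le1$, $VY=g$ and $V\Phi=V_2\Phi$. The support and norm bounds in (ii) follow, and
\[
\int V\Phi Z=\int V_2(\sigma\Phi)(\sigma Z)\le-cR^{-n/2}\bigl(R^{-n/2}\bigr)^{n+1}=-cR^{-\nu}.\qedhere
\]
\end{proof}

The second lemma rescales this configuration into a given ball. The hypothesis $n\ge5$ is used in an essential way in \eqref{eq:small}.

\begin{lemma}\label{lem:block}
Let $n\ge5$, $\alpha\in\U$ and $0<\eps\le1$, and let $O\Subset Q$ be an open ball. There are $\eta,\psi,h\in C_c^\infty(O)$ with the following properties.
\begin{enumerate}[\upshape(i)]
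\item $\eta\psi=0$ and $0\le h\le\eps$.
\item For $W\in\{\eta,\psi\}$ we have $[W]+\|\Box W\|_{L^\infty L^2}\le\eps$. Moreover, $\|W\|_{L^pL^q}\le\eps$ whenever $p\ge1$, $q\ge9/2$ and $1/p+n/q\ge1+\eps$.
\item The function $w=G_{\alpha+h}(h\eta)$ satisfies
\[
\frac12\|w\|_2^2+\int_Q\psi\,h\,w<-\frac1\eps\|h\|_{L^1(Q)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X_0=(t_0,x_0)$ be the center of $O$. Choose $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$ and $\chi=1$ near $X_0$. Fix an integer $N>\max\{2\nu,\nu/\eps\}$. For large $R$, take $Y,\Phi,V$ from Lemma~\ref{lem:beams} and put
\[
\lambda=R^N,\qquad A=\lambda R^\nu,\qquad\Lambda(X)=\lambda(X-X_0),
\]
\[
\eta=A\chi\,(Y\circ\Lambda),\qquad\psi=A\chi\,(\Phi\circ\Lambda),\qquad h=\eps\,(V\circ\Lambda).
\]
The constants below do not depend on $R$. The support of $h$ lies within distance $CR/\lambda$ of $X_0$, so $\chi=1$ on it for large $R$. Property (i) is clear.

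For $W\in\{\eta,\psi\}$, scaling and Lemma~\ref{lem:beams}(i) with $K=N$ give
\begin{equation}\label{eq:small}
[W]+\|\Box W\|_{L^\infty L^2}\le CA\lambda^{1-n/2}(1+\lambda R^{-N})\le CR^\nu\lambda^{2-n/2}\le CR^{\nu-N/2}.
\end{equation}
For the exponents in (ii), they also give $\|W\|_{L^pL^q}\le CA\lambda^{-1/p-n/q}\le CR^{\nu-N\eps}$. Both bounds tend to zero as $R\to\infty$, which proves (ii).

We turn to (iii). The potential $\alpha+h$ is bounded in $L^n(Q)\cap L^\infty(Q)$, uniformly in $R$, and $h\eta=\eps A\,(g\circ\Lambda)$. We apply \eqref{eq:energy} with $s=1$, and then with $s=0$ and the embedding $L^{2n/(n+2)}\hookrightarrow H_{-1}$. This gives
\begin{align}
\|w\|_{\Y_1}&\le C\|h\eta\|_{L^1L^2}\le C\eps A\lambda^{-1-n/2},\label{eq:w1}\\
\|w\|_2&\le C\|h\eta\|_{L^1L^{2n/(n+2)}}\le C\eps A\lambda^{-2-n/2}.\label{eq:w0}
\end{align}

We compare $w$ with $w^0=\eps A\lambda^{-2}(Z\circ\Lambda)$, which solves $\Box w^0=h\eta$. The interval
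\[
I=[\,t_0-1/\lambda,\ t_0+(R+1)/\lambda\,]
\]
contains the time support of $h$. For $t\in I$, the function $w^0(t)$ is supported in $\{|x-x_0|\le(R+2)/\lambda\}$, a compact subset of $\Omega$ for large $R$. Thus $w-w^0$ satisfies the Dirichlet condition on $I$, has zero data at the left endpoint of $I$, and solves
\[
\Box(w-w^0)=(\alpha+h)w-\dot w .
\]
The energy inequality for $\Box$ bounds $\|\partial_t(w-w^0)\|_{L^2(\Omega)}$ on $I$ by $C|I|\,\|w\|_{\Y_1}$. Integrating once more and using \eqref{eq:w1}, we get
\[
\max_I\|w-w^0\|_{L^2(\Omega)}\le C|I|^2\|w\|_{\Y_1}\le C\eps AR^2\lambda^{-3-n/2}.
\]
Lemma~\ref{lem:beams}(ii) and scaling give
\[
\|h\psi\|_{L^1L^2}\le C\eps A\lambda^{-1-n/2},\qquad
\int_Q\psi\,h\,w^0\le-c\,\eps^2A^2\lambda^{-n-3}R^{-\nu}.
\]
Combining these bounds with \eqref{eq:w0}, and using $N>\nu+2$, we obtain for large $R$
\[
\frac12\|w\|_2^2+\int_Q\psi\,h\,w\le\eps^2A^2\lambda^{-n-3}\Bigl(-cR^{-\nu}+\frac{CR^2}\lambda\Bigr)\le-\frac c2\,\eps^2R^\nu\lambda^{-n-1}.
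\]
Since $\|h\|_{L^1(Q)}\le C\eps\lambda^{-n-1}$, property (iii) holds for large $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Choose pairwise disjoint balls $O_k\subset B$, $k\ge1$, and put $\eps_k=2^{-k}\eps_0$ with $0<\eps_0\le\min\{1,c_0\}$. Let $\eta_k,\psi_k,h_k$ be given by Lemma~\ref{lem:block} for $O_k$ and $\eps_k$. With numbers $\tau_k\in(0,1]$ to be fixed below, define
\[
\bar y=\sum_k(\eta_k+\tau_k\psi_k),\qquad\bar\phi=\sum_k(\psi_k+\tau_k\eta_k),\qquad
f=L_\alpha\bar y,\qquad y_d=\bar y-L_\alpha^*\bar\phi .
\]
By Lemma~\ref{lem:block}(ii), both series converge in $\Y_1$. The functions $f$ and $y_d$ are supported in $\overline B$, and their norms in $L^\infty L^2$ are at most $C\eps_0$. By the uniqueness statements in Lemmas~\ref{lem:energy} and~\ref{lem:adj}, $\bar y$ and $\bar\phi$ are the state and the adjoint state of $\bar u=\alpha$.

\medskip
\noindent\textbf{Proof of (i).}
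Since $\eta_k\psi_k=0$ and the balls are disjoint,
\[
d=\gamma\alpha+\sum_k\tau_k(\eta_k^2+\psi_k^2)\ge0 .
\]
As $\bar u=\alpha$, condition \eqref{eq:sign} holds, so $\bar u$ is stationary. Moreover, $d>0$ wherever $\bar y\ne0$. Every $v\in\CC\cap\V$ therefore satisfies $v\bar y=0$. Hence $z_v=0$ and $J''(\bar u)[v,v]=\gamma\|v\|_2^2$.

\medskip
\noindent\textbf{Proof of (ii).}
Let $1/p+n/q>1$. Since the supports are compact and $n>9/2$, we may increase $q$ so that $q\ge9/2$ while keeping this inequality. Then $1/p+n/q\ge1+\eps_k$ for all large $k$. By Lemma~\ref{lem:block}(ii), both series converge absolutely in $L^pL^q$.

\medskip
\noindent\textbf{Proof of (iii).}
The controls $\bar u+h_k$ are admissible, and $\|h_k\|_\U\le C\eps_k\to0$. Since $h_k$ is supported in $O_k$, the identity \eqref{eq:exact} for $J(\bar u+h_k)-J(\bar u)$ involves only the $k$-th terms of the two series. Its right-hand side is a polynomial $\pi_k(\tau_k)$ whose coefficients do not depend on any $\tau_j$. By Lemma~\ref{lem:block}(i) and (iii),
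\[
\pi_k(0)<\Bigl(\gamma\|\alpha\|_{L^\infty(Q)}+\frac\gamma2-\frac1{\eps_k}\Bigr)\|h_k\|_{L^1(Q)} .
\]
In particular $h_k\ne0$. Fix $\tau_k\in(0,1]$ so small that $\pi_k(\tau_k)$ satisfies the same inequality. Since $\eps_k\to0$, this proves (iii).
\end{proof}

\section{Conclusion}\label{sec:concl}

For finite-energy data, coercivity of the Hessian on the critical cone guarantees local optimality of a stationary control of \eqref{P} exactly in dimensions $n\le4$. In those dimensions, with bounded constraints, positivity on the $L^2$ critical cone is equivalent to quadratic growth in a neighborhood of the state, and the constraints need not decay. In higher dimensions the equivalence holds under condition \eqref{H}, whose exponents cannot be lowered.

Two questions are not settled here. For $n=3,4$ and unbounded constraints, our growth estimate requires a bound on the controls in $L^n(Q)$, and we do not claim that this exponent is optimal. For $n\ge5$, the data $f$ and $y_d$ of the counterexample are not smooth, and we do not know whether a counterexample exists with smooth data and smooth bounds.

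\end{document}
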